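\documentclass[runningheads]{llncs}

\usepackage{amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{mechanism}{Mechanism}

\begin{document}
\title{Two-Sided Cost Sharing with Similar Buyers:\\ A Square-Root Law for the Ex-Ante Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Sided Cost Sharing with Similar Buyers}
\institute{}
\maketitle

\begin{abstract}
In service markets such as ride-sharing, values and costs depend more on a buyer's circumstances than on her identity. Gollapudi, Kollias, and Shameli use this premise to motivate the \emph{ex-ante core} in two-sided cost sharing, and they approximate that core within an integrality gap that can grow polynomially with the number $n$ of buyers. We ask how much stability the premise itself provides. Suppose that values and costs depend on the buyers only through independent random contexts, and that no context is more than $\lambda$ times as likely for one buyer as for another. For fixed $\lambda$ and $n\to\infty$, we show that the best worst-case approximation to the ex-ante core is exactly $1+\sqrt{\lambda}$ for uncapacitated sellers with subadditive costs. For arbitrary costs and capacities it lies between $1+\sqrt\lambda$ and $2+\sqrt\lambda$. After doubling, both upper bounds hold for every $n$. For $\lambda=1$ and arbitrary costs, the exact factor is $2-1/n$. Our mechanism is efficient, dominant strategy incentive compatible, ex-ante budget-balanced, and ex-ante individually rational. We make no claim about its running time.
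\end{abstract}

\section{Introduction}

A platform that pools riders into shared cars has to decide who travels with whom, what the riders pay, and what the drivers earn. It also has to keep its users. A group of commuters and drivers who expect to do much better by trading among themselves will eventually leave.

Gollapudi, Kollias, and Shameli \cite{GKS} formalize this as the \emph{two-sided cost sharing} problem. Buyers have private values, and sellers have private costs for serving sets of buyers. Since agents trade repeatedly, and their types reflect circumstances such as location or urgency, stability is required in expectation. A mechanism is \emph{ex-ante in the $\alpha$-core} if no coalition can expect to generate more than $\alpha$ times the expected utility that it gets on the platform. They obtain this property together with efficiency, dominant strategy incentive compatibility (DSIC), ex-ante budget balance (BB), and ex-ante individual rationality (IR).

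Their method divides the welfare of each realization separately and then averages the divisions. The resulting $\alpha$ is the integrality gap of a configuration linear program, which for general costs can be of order $\sqrt n$. This bound is the same whether or not types are intrinsic to the agents. Yet the distinction should matter. A coalition that forms ex ante must recruit its members by name, before their circumstances are known. If names say little about circumstances, it cannot count on recruiting the particular riders who happen to fit well together.

We therefore ask: \emph{how does the best possible $\alpha$ depend on how much a buyer's identity reveals about her circumstances?} We give each buyer an independent random context, through which she affects all values and costs. We call the buyers \emph{$\lambda$-similar} if no context is more than $\lambda$ times as likely for one of them as for another. Thus $\lambda=1$ means that identities reveal nothing, while large $\lambda$ allows types that are nearly intrinsic.

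\subsection{Results and Techniques}

\begin{table}
\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Sellers} & \textbf{Buyers} & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline
Subadditive, uncapacitated & $\lambda$-similar, $n\to\infty$ & $1+\sqrt\lambda$ & $1+\sqrt\lambda$\\
\hline
Arbitrary & $\lambda$-similar, $n\to\infty$ & $1+\sqrt\lambda$ & $2+\sqrt\lambda$\\
\hline
Arbitrary & $1$-similar, every $n$ & $2-1/n$ & $2-1/n$\\
\hline
\end{tabular}
\end{center}
\caption{Worst-case approximation to the ex-ante core. In the first two rows, twice the upper bound is valid for every $n$.\label{tab}}
\end{table}

Table \ref{tab} summarizes our results. The upper bounds, proved in Section \ref{sec-mech}, do not depend on the number of sellers or contexts, and the sellers may all be different. In the first two rows they hold within a factor $(1-\epsilon)^{-2}$ once $n\ge 2\lambda\epsilon^{-2}\ln(1/\epsilon)$. The lower bounds, proved in Section \ref{sec-lower}, apply to every ex-ante weakly BB mechanism. A new division of the welfare is needed for these results, since the division of \cite{GKS} can miss the ex-ante core by a factor $\Omega(\sqrt{n/\log n})$ already at $\lambda=1$ (Proposition \ref{prop}).

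Our first step is to let the platform imitate several overlapping coalitions at once. If two of them need the same buyer, rejection sampling finds a stand-in for her, using $\lambda$ idle buyers on average. This suggests the answer. Two coalitions that each contain a fraction $t$ of the buyers typically overlap in a fraction $t^2$ and leave a fraction $(1-t)^2$ idle. They can be run together if $\lambda t^2<(1-t)^2$, that is, if $1/t>1+\sqrt\lambda$.

Our main technical contribution is a packing lemma (Lemma \ref{lem-pack}), which shows that this calculation for two coalitions gives the worst case over coalitions of all sizes, values, and patterns of overlap. The difficulty is that each coalition we accept makes the remaining ones more expensive to imitate. We control this effect with a potential defined by a quadratic equation, and we lose no constant factor.

The additional $1$ in the second row pays for sellers who are wanted by several coalitions. We remove it for $\lambda=1$ by a separate argument, but we do not know whether it can be removed for arbitrary costs when $\lambda>1$. Our results concern the stability that can be attained. Unlike the sampling-based mechanisms of \cite{GKS}, they come with no running time guarantee.

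\subsection{Related Work}

Our work draws on two-sided cost sharing and on the study of approximate cores. In the former, \cite{GKS} obtains the exact core for a single seller and for negative gross substitutes costs. It gives factors $C+1$ for capacity $C$ and $O(\sqrt n)$ for superadditive costs. We keep its payment rule, a Groves rule \cite{G73}, and change only the expected utilities that the rule delivers. Forges, Mertens, and Vohra \cite{FMV} study the ex-ante core of quasi-linear economies under incentive constraints.

The closest results on approximate cores are those of Bachrach et al.\ \cite{B09,B18}. Every superadditive game with $k$ players has a non-empty $\sqrt k$-core, the factor improves to $2$ if all players are interchangeable, and both bounds are asymptotically tight. The second bound yields the case $\lambda=1$ of the first row of Table \ref{tab}. It does not apply when the buyers have different distributions, or when distinct sellers are scarce. Our results describe the range between these two extremes. Wooders \cite{W83} obtains approximate cores by replicating a game with finitely many player types. In our limit the cost functions may change with $n$, and the factor does not tend to $1$. Randomness is also known to help stability in games with agent failures \cite{BMFT}, and in matching when vertices have random owners \cite{Blum}.

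Finally, we borrow several techniques. Similarity is the condition of $(\ln\lambda)$-local differential privacy for the map from identities to contexts. Using it to simulate one agent by another is an idea from that literature \cite{FMT,KLNRS}. Bounding a submodular objective by the value of one set plus marginal values goes back to Nemhauser and Wolsey \cite{NW}. Comparing an item with the last greedy prefix that has room for it is used for submodular knapsack problems in \cite{YZA}.

\section{Preliminaries}\label{sec-model}

There is a set $N$ of $n$ unit-demand buyers and a finite set $M$ of sellers. Buyer $i$ has value $v_{ij}\in[0,1]$ for being served by seller $j$. Seller $j$ has cost $c_j(S)\ge0$ for serving $S\subseteq N$, with $c_j(\emptyset)=0$, and she may have a capacity that limits $|S|$. An assignment gives disjoint feasible sets $S_j$ to the sellers. Its welfare, or gains from trade, is $\sum_j V_j(S_j)$, where
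\[ V_j(S)=\sum_{i\in S}v_{ij}-c_j(S). \]
Each agent knows her own values or cost function and reports them to the platform. Utilities are quasi-linear.

The prior has the following form. Each buyer $i$ has a \emph{context} $\theta_i$, drawn from a distribution $D_i$ on a finite set. There is also a finitely supported random state $\xi$, which describes the sellers and the environment. The variables $\xi,\theta_1,\dots,\theta_n$ are independent. For each $j$, the value $v_{ij}$ is a function of $(\xi,\theta_i)$, and the cost $c_j(S)$ is a function of $\xi$ and the multiset of contexts in $S$. These functions do not otherwise depend on the buyers' identities.

For example, a context may consist of a rider's route and her values. A route affects the costs of all drivers, so the types of different agents may be correlated. The model of \cite{GKS} takes them to be independent, but its payment rule does not need this.

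For $T\subseteq M$ and $B\subseteq N$, let $W(T,B)$ be the expected optimal welfare of the sellers $T$ with the buyers $B$. We write $W=W(M,N)$ and assume $W>0$, since otherwise there is nothing to divide. For a vector $y$ we write $y(B)=\sum_{i\in B}y_i$.

\paragraph{\textbf{Similar buyers}}
For $\lambda\ge1$, the buyers are \emph{$\lambda$-similar} if $D_i(\theta)\le\lambda D_{i'}(\theta)$ for all buyers $i,i'$ and all contexts $\theta$.

\paragraph{\textbf{Subadditive markets}}
A market is \emph{subadditive} if the sellers are uncapacitated and, in every realization, $c_j(S\cup S')\le c_j(S)+c_j(S')$ for all $j$ and all disjoint $S,S'$. This includes uncapacitated sellers with submodular costs.

\paragraph{\textbf{Mechanism properties}}
A mechanism is \emph{efficient} if it always maximizes welfare, and \emph{DSIC} if truthful reporting is optimal whatever the other agents report. It is \emph{ex-ante IR} if all expected utilities are non-negative. It is \emph{ex-ante BB} if the platform's expected net revenue is zero, and \emph{ex-ante weakly BB} if that revenue is non-negative.

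\paragraph{\textbf{Ex-ante core and covers}}
A mechanism with expected utilities $u$ is \emph{ex-ante in the $\alpha$-core} if $\alpha(u(B)+u(T))\ge W(T,B)$ for all $T$ and $B$. A \emph{cover} is a pair of non-negative vectors $y\in\mathbb R^N$ and $z\in\mathbb R^M$ such that
\[ y(B)+z(T)\ge W(T,B)\qquad\text{for all }T\subseteq M,\ B\subseteq N. \]
Its \emph{weight} is $y(N)+z(M)$. The expected utilities of an ex-ante weakly BB mechanism sum to at most $W$. If such a mechanism is ex-ante in the $\alpha$-core, then $\alpha u$ is a cover of weight at most $\alpha W$.

\medskip
We now recall the utilities used in the efficient mechanism of \cite{GKS}. In each realization, take an optimal solution of
\begin{equation}\label{eq-dual}
\min\{\,y(N)+z(M)\ :\ y(S)+z_j\ge V_j(S)\text{ for all feasible }(j,S),\ \ y,z\ge0\,\}.
\end{equation}
Scale it so that it sums to the optimal welfare of that realization, and then take expectations. We call the result the \emph{pointwise shares}. They can be far from stable even when identities reveal nothing.

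\begin{proposition}\label{prop}
For all large $n$ there is a market with $n$ buyers who are $1$-similar, in which the pointwise shares are ex-ante in the $\alpha$-core only if $\alpha=\Omega(\sqrt{n/\log n})$.
\end{proposition}

The proof is deferred to the appendix.

\section{Efficient Mechanism}\label{sec-mech}

Our mechanism applies the payment rule of \cite{GKS} to a cover of the expected game. We state it first and construct the required covers in Sections \ref{sec-cover} and \ref{sec-iid}.

\begin{mechanism}\label{mech}
The mechanism has four parts.
\begin{itemize}
\item Allocation rule: Choose an assignment $(S_j)_{j\in M}$ that maximizes reported welfare, and let $\hat W$ be this welfare. Let $\hat v_i$ be the reported value of buyer $i$ for her seller, or $0$ if she has none. Let $\hat c_j$ be the reported cost of seller $j$ for $S_j$.
\item Pre-processing: From the prior, find a cover of minimum weight. Scale it to a vector $\pi$, indexed by $N\cup M$, whose entries sum to $W$.
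\item Buyer prices: Buyer $i$ pays $\hat v_i-(\hat W-W+\pi_i)$.
\item Seller wages: Seller $j$ receives $\hat c_j+(\hat W-W+\pi_j)$.
\end{itemize}
\end{mechanism}

\begin{theorem}\label{thm-main}
Suppose that the buyers are $\lambda$-similar. Let $\kappa=2$, or let $\kappa=(1-\epsilon)^{-2}$ for any $\epsilon\in(0,1)$ such that $n\ge2\lambda\epsilon^{-2}\ln(1/\epsilon)$. Mechanism \ref{mech} is efficient, DSIC, ex-ante BB, ex-ante IR, and ex-ante in the $\kappa(2+\sqrt\lambda)$-core. In a subadditive market it is ex-ante in the $\kappa(1+\sqrt\lambda)$-core.
\end{theorem}
\begin{proof}
Evaluate the welfare of the chosen assignment with the true type of agent $a$ and the reports of all other agents. The utility of $a$ is this quantity plus the constant $\pi_a-W$. A truthful report makes the mechanism maximize exactly this quantity, so the mechanism is DSIC and efficient.

Under truthful reports $\E[\hat W]=W$, so the expected utility of $a$ is $\pi_a\ge0$. This gives ex-ante IR. The platform's net revenue is the welfare minus the sum of the utilities, and its expectation is $W-\sum_a\pi_a=0$.

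Finally, if the minimum weight of a cover is at most $\alpha W$, then $\alpha\pi$ is a cover. The core guarantees therefore follow from Theorem \ref{thm-cover} below.
\qed
\end{proof}

\subsection{Covers for Similar Buyers}\label{sec-cover}

\begin{theorem}\label{thm-cover}
For $\lambda$-similar buyers and $\kappa$ as in Theorem \ref{thm-main}, there is a cover with
\[ y(N)\le\kappa(1+\sqrt\lambda)W\qquad\text{and}\qquad z(M)\le\kappa W. \]
In a subadditive market we may also require $z=0$.
\end{theorem}

Let $\cC$ be the set of coalitions $C=(T_C,B_C)$ with $T_C\subseteq M$ and $\emptyset\ne B_C\subseteq N$. Coalitions without buyers generate no welfare and can be ignored. For each $C$, fix a rule that maps $\xi$ and the contexts of $B_C$ to an optimal assignment within $C$. Let $a_{Cj}$ be the expected welfare of seller $j$ and her buyers under this rule, with $a_{Cj}=0$ for $j\notin T_C$. Since a seller can always serve nobody, $a_{Cj}\ge0$. Moreover, $\sum_j a_{Cj}=W(T_C,B_C)$, which we abbreviate to $W(C)$.

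A \emph{plan} $P$ is a finite multiset of members of $\cC$. We define
\[ U(P)=\bigcup_{C\in P}B_C,\qquad e(P)=\sum_{C\in P}|B_C|-|U(P)|,\qquad H(P)=|U(P)|+\lambda e(P). \]
Here $e(P)$ counts the additional copies of buyers needed to run all members of $P$ side by side, and the \emph{load} $H(P)$ charges $\lambda$ for each copy. Adding $C$ to $P$ raises the load by
\[ d_C(P)=|B_C|+(\lambda-1)|B_C\cap U(P)|\ \ge\ 1. \]
We also set $z^P_j=\max_{C\in P}a_{Cj}$, with $z^\emptyset=0$. The first lemma shows how the platform carries out a plan.

\begin{lemma}\label{lem-sim}
Suppose that the buyers are $\lambda$-similar. For a plan $P$, let
\[ \rho(P)=\Pr\big[\mathrm{Bin}(n-|U(P)|,1/\lambda)\ge e(P)\big]. \]
Then $W\ge\rho(P)\,z^P(M)$. In a subadditive market, $W\ge\rho(P)\sum_{C\in P}W(C)$.
\end{lemma}
\begin{proof}
Create a \emph{role} $(C,i)$ for each member $C$ of $P$, counted with multiplicity, and each $i\in B_C$. Every buyer $i\in U(P)$ takes one of her own roles, chosen in advance. List the remaining $e(P)$ roles in a fixed order.

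Scan the buyers outside $U(P)$ in a fixed order. Suppose that $(C,i)$ is the first unfilled role and that the current buyer $i'$ has context $\theta$. Give her the role with probability $D_i(\theta)/(\lambda D_{i'}(\theta))\le1$, and discard her otherwise. Whatever has happened before, the probability that she has context $\theta$ and is accepted is $D_i(\theta)/\lambda$. Each trial therefore succeeds with probability $1/\lambda$, and all roles are filled with probability $\rho(P)$.

Condition on any sequence of acceptances and rejections that fills all roles. By the same formula, the contexts in the roles are independent of each other and of $\xi$, and the context in role $(C,i)$ has distribution $D_i$. Apply the fixed rule of each $C$ to the buyers who fill its roles. This gives pairwise disjoint sets $S_{Cj}$. Since $V_j$ depends on the buyers only through their contexts, $V_j(S_{Cj})$ has conditional expectation $a_{Cj}$.

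For the first claim, let seller $j$ serve $S_{Cj}$ for one member $C$ of $P$ that maximizes $a_{Cj}$. For the second, let her serve $\bigcup_{C\in P}S_{Cj}$, which by subadditivity yields at least $\sum_{C\in P}V_j(S_{Cj})$. If some role remains unfilled, serve nobody. The optimal welfare is always at least that of the resulting assignment, and taking expectations proves both claims.
\qed
\end{proof}

The second lemma finds a plan of bounded load after which the coalitions have little left to gain. A \emph{packing} is a vector $x\in\mathbb R_{\ge0}^{\cC}$ with $\sum_{C:\,i\in B_C}x_C\le1$ for every buyer $i$. For a function $f$ on plans, write $f(C\mid P)=f(P+C)-f(P)$. We say that $f$ has \emph{diminishing returns} if $f(\emptyset)=0$ and each $f(C\mid P)$ is non-negative and does not increase as $P$ grows.

\begin{lemma}\label{lem-pack}
Let $K>0$ and let $f$ have diminishing returns. Suppose that $f(P)\le F$ whenever $H(P)\le K$, and also whenever $P$ has a single member. Then, for every packing $x$ with $\sum_Cx_C|B_C|\le K$, there is a plan $P$ with $H(P)\le K$ and
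\[ \sum_{C\in\cC}x_C\,f(C\mid P)\le(1+\sqrt\lambda)F. \]
\end{lemma}
\begin{proof}
Set $s=(\lambda-1)K$. For $r>0$ and $b\ge0$, define
\[ \mu(r,b)=\frac{b+\sqrt{b^2+sr}}{r}, \]
the larger root of $r\mu^2=2b\mu+s$. We prove the following statement.

\smallskip\noindent\emph{Claim.} Let $P$ be a plan with $r=K-H(P)>0$. Let $L\subseteq\cC$ satisfy $d_C(P)\le r$ for all $C\in L$. Put $h=F-f(P)\ge 0$ and $b=\sum_{C\in L}x_Cd_C(P)$. Then there is a plan $P^*\supseteq P$ with $H(P^*)\le K$ and
\[ \sum_{C\in L}x_C\,f(C\mid P^*)\le h\,\mu(r,b). \]

We first derive the lemma from the claim. Take $P=\emptyset$ and $L=\{C:|B_C|\le K\}$, so that $r=K$, $h=F$, and $b\le K$. The coalitions outside $L$ have total $x$-weight at most $(K-b)/K$, and each has marginal value at most $F$. The sum over all of $\cC$ is therefore at most
\[ F\left(\frac{K-b}{K}+\frac{b+\sqrt{b^2+(\lambda-1)K^2}}{K}\right)\le(1+\sqrt\lambda)F. \]

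We prove the claim by induction on $\lfloor r\rfloor$. If $r<1$, then $L$ is empty and we take $P^*=P$. In general, every $C\in L$ has $H(P+C)\le K$, so
\begin{equation}\label{eq-cap}
f(C\mid P)\le h\qquad\text{for all }C\in L.
\end{equation}
Write $\mu=\mu(r,b)$. If $\sum_{C\in L}x_Cf(C\mid P)\le h\mu$, we again take $P^*=P$. Assume otherwise. Then $h$, $b$, and $\mu$ are all positive.

\smallskip\noindent\emph{Choosing the next coalition.} Define
\[ \beta=\frac{b}{r\mu},\qquad \gamma_C=\frac{d_C(P)}{r},\qquad \tau_C=\frac{(\lambda-1)|B_C|}{r\mu}. \]
The equation for $\mu$ gives $s/(r\mu^2)=1-2\beta$, so $\beta\le1/2$. It also gives
\[ \sum_{C\in L}x_C(\gamma_C+\tau_C)\le\frac br+\frac{s}{r\mu}=(1-\beta)\mu. \]
Hence some $Q\in L$ satisfies $f(Q\mid P)>h(\gamma_Q+\tau_Q)/(1-\beta)$. Write $\gamma=\gamma_Q$ and $\tau=\tau_Q$, and set $\zeta=1-(\gamma+\tau)/(1-\beta)$. By (\ref{eq-cap}) we have $0<\zeta\le1$, and by definition
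\begin{equation}\label{eq-zeta}
1-\gamma=\beta+\tau+\zeta(1-\beta).
\end{equation}
Let $P'=P+Q$. Then $F-f(P')\le\zeta h$. The remaining room $r'=K-H(P')=(1-\gamma)r$ is positive by (\ref{eq-zeta}), and $r'\le r-1$.

\smallskip\noindent\emph{Applying the induction hypothesis.} We have
\[ d_C(P')\le d_C(P)+(\lambda-1)|B_C\cap B_Q|. \]
Since $x$ is a packing, $\sum_Cx_C|B_C\cap B_Q|\le|B_Q|$. Therefore
\[ \sum_{C\in L}x_Cd_C(P')\le b+(\lambda-1)|B_Q|=(\beta+\tau)r\mu. \]
Let $L'=\{C\in L:d_C(P')\le r'\}$, and define $\beta'$ by $\sum_{C\in L'}x_Cd_C(P')=\beta'r\mu$. Then $0\le\beta'\le\beta+\tau$. The induction hypothesis for $P'$ and $L'$ gives a plan $P^*\supseteq P'$ with $H(P^*)\le K$ and
\begin{align*}
\sum_{C\in L'}x_Cf(C\mid P^*)&\le\zeta h\,\mu(r',\beta'r\mu)\\
&=\frac{h\mu}{1-\gamma}\,\zeta\left(\beta'+\sqrt{\beta'^2+(1-2\beta)(1-\gamma)}\right).
\end{align*}
Each $C\in L\setminus L'$ has $d_C(P')>r'$, so these coalitions have total $x$-weight at most $(\beta+\tau-\beta')r\mu/r'$. By (\ref{eq-cap}) and diminishing returns,
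\[ \sum_{C\in L\setminus L'}x_Cf(C\mid P^*)\le\frac{h\mu}{1-\gamma}(\beta+\tau-\beta'). \]

\smallskip\noindent\emph{Adding the two bounds.} We must show that their sum is at most $h\mu$. By (\ref{eq-zeta}) and $1-\gamma\le1$, it suffices to prove
\begin{equation}\label{eq-final}
\zeta\sqrt{\beta'^2+1-2\beta}\ \le\ \zeta(1-\beta)+(1-\zeta)\beta'.
\end{equation}
Also by (\ref{eq-zeta}), $\beta'$ lies in the interval $[0,\,1-\zeta(1-\beta)]$. The left side of (\ref{eq-final}) is convex in $\beta'$ and the right side is affine, so we need only check the endpoints. At $\beta'=0$, the inequality follows from $1-2\beta\le(1-\beta)^2$. At $\beta'=1-\zeta(1-\beta)$, the right side equals $1-\zeta\beta'\ge0$, and its square exceeds the square of the left side by
\[ 1-2\zeta\beta'-\zeta^2(1-2\beta)=(1-\zeta)^2\ge0. \]
This proves the claim and the lemma.
\qed
\end{proof}

We now combine the two lemmas by duality.

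\begin{proof}[of Theorem \ref{thm-cover}]
For a plan $P$, let $\nu=(n-|U(P)|)/\lambda$ be the mean of the binomial variable in Lemma \ref{lem-sim}. Then $\nu\le n/\lambda$ and $\nu-e(P)=(n-H(P))/\lambda$.

For the choice $\kappa=2$, set $K=n$ and $F=2W$. If $H(P)\le K$, then $e(P)\le\lfloor\nu\rfloor$. A binomial variable with mean $\nu$ is at least $\lfloor\nu\rfloor$ with probability at least $1/2$ \cite{KB}, so $\rho(P)\ge1/2$.

For the choice $\kappa=(1-\epsilon)^{-2}$, set $K=(1-\epsilon)n$ and $F=W/(1-\epsilon)$. If $H(P)\le K$, then $\nu-e(P)\ge\epsilon n/\lambda$, and the Chernoff bound gives
\[ 1-\rho(P)\le\exp\left(-\frac{(\epsilon n/\lambda)^2}{2\nu}\right)\le\exp\left(-\frac{\epsilon^2n}{2\lambda}\right)\le\epsilon. \]
In both cases $Fn/K=\kappa W$ and $W\le F\le\kappa W$, and $H(P)\le K$ implies $W/\rho(P)\le F$.

Let $f(P)=z^P(M)$. Its marginal values satisfy
\[ f(C\mid P)=\sum_{j\in M}\max\{a_{Cj}-z^P_j,\,0\}\ \ge\ W(C)-z^P(T_C). \]
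In particular, $f$ has diminishing returns. It satisfies the other hypotheses of Lemma \ref{lem-pack} by Lemma \ref{lem-sim} and because $W(C)\le W$.

Let $Z=\{z\ge0:z(M)\le F\}$. Every packing $x$ has $\sum_Cx_C|B_C|\le n$, so Lemma \ref{lem-pack} applies to $(K/n)x$. It gives a vector $z=z^P\in Z$ with
\begin{equation}\label{eq-minimax}
\sum_{C\in\cC}x_C\big(W(C)-z(T_C)\big)\le\kappa(1+\sqrt\lambda)W.
\end{equation}
The left side is affine in each of $x$ and $z$, and both range over compact convex sets. By the minimax theorem, a single $z\in Z$ satisfies (\ref{eq-minimax}) for all packings. For this $z$, the dual of maximizing the left side over packings is
\[ \min\{\,y(N)\ :\ y(B_C)\ge W(C)-z(T_C)\text{ for all }C\in\cC,\ \ y\ge0\,\}. \]
An optimal $y$ has $y(N)\le\kappa(1+\sqrt\lambda)W$, and $(y,z)$ is the required cover.

In a subadditive market, use $f(P)=\sum_{C\in P}W(C)$ instead. It satisfies the hypotheses of Lemma \ref{lem-pack} by the second part of Lemma \ref{lem-sim}, and $f(C\mid P)=W(C)$ for every $P$. Thus (\ref{eq-minimax}) holds for all packings with $z=0$, and the same dual program gives $y$.
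\qed
\end{proof}

\subsection{Covers for Identically Distributed Buyers}\label{sec-iid}

When $\lambda=1$, we can give an explicit cover that removes both $\kappa$ and the additional $1$. All buyers get the same amount. Each seller gets the expected welfare she generates, averaged over markets with fewer buyers.

\begin{theorem}\label{thm-iid}
For $1$-similar buyers and arbitrary costs and capacities, there is a cover of weight at most $(2-1/n)W$. Hence Mechanism \ref{mech} is ex-ante in the $(2-1/n)$-core.
\end{theorem}
\begin{proof}
For $t=0,\dots,n$, consider the coalition of all sellers and the first $t$ buyers. Let $w(t)$ be its expected welfare, and let $z^t_j\ge0$ be the part generated by seller $j$ and her buyers. Then $z^t(M)=w(t)\le W$ and $w(0)=0$. Extend $w$ and $z$ to real $t\in[0,n+1)$ by rounding $t$ down.

The function $2W-w$ equals $2W$ on $[0,1)$ and is at least $W$ elsewhere. Hence there is an $\ell\in(0,n]$ with
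\begin{equation}\label{eq-ell}
\int_0^\ell\big(2W-w(t)\big)\,dt=(n+1)W.
\end{equation}
Set $y_i=W/\ell$ and $z_j=\frac1\ell\int_0^\ell z^t_j\,dt$. By (\ref{eq-ell}), the weight of $(y,z)$ is $(2-1/\ell)W\le(2-1/n)W$.

Fix $T$ and $B$ with $|B|=k\ge1$, and let $\Delta(t)=W(T,B)-z^t(T)$. The cover constraint for this coalition is $\int_0^\ell\Delta(t)\,dt\le kW$. We always have $\Delta(t)\le W$.

Let $t_0=n+1-k$. For $t<t_0$ we can add $k$ new buyers to the first $\lfloor t\rfloor$. Let the sellers in $T$ serve the new buyers optimally, and let all other sellers keep their sets. Since the buyers are identically distributed, this has expected welfare $w(t)-z^t(T)+W(T,B)$. Thus
\[ \Delta(t)\le w(t+k)-w(t)\qquad\text{for }t<t_0. \]
If $\ell\le t_0$, it follows that $\int_0^\ell\Delta\le\int_\ell^{\ell+k}w-\int_0^kw\le kW$. If $\ell>t_0$, we use $\Delta\le W-w$ before $t_0$ and $\Delta\le W$ afterwards. With (\ref{eq-ell}), this gives
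\[ \int_0^\ell\Delta\le\int_0^\ell(W-w)+(\ell-t_0)W=(n+1-\ell)W+(\ell-t_0)W=kW. \]
So $(y,z)$ is a cover.
\qed
\end{proof}

\section{Lower Bounds}\label{sec-lower}

We now show that the factor $1+\sqrt\lambda$ in Theorem \ref{thm-cover} is optimal, even if the sellers may receive any constant multiple of $W$. The construction uses subadditive costs that depend on the contexts of the buyers served.

\begin{theorem}\label{thm-lower}
Fix $\lambda\ge1$, $0\le\alpha<1+\sqrt\lambda$, and $\alpha'\ge0$. For all large $n$, there is a subadditive market with $n$ buyers who are $\lambda$-similar, in which no cover has both $y(N)\le\alpha W$ and $z(M)\le\alpha'W$. In particular, taking $\alpha'=\alpha$, no ex-ante weakly BB mechanism for this market is ex-ante in the $\alpha$-core.
\end{theorem}
\begin{proof}
Choose a rational $t\in(0,1)$ with $\alpha<1/t<1+\sqrt\lambda$. The second inequality says that $2t+(\lambda-1)t^2>1$. We can therefore fix a large integer $m$ such that $k=tm$ is an integer, $k\ge2$, and
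\[ \alpha'+k\alpha<m,\qquad 2t+(\lambda-1)q>1,\qquad\text{where }q=\frac{k(k-1)}{m(m-1)}. \]

The sellers are $1,\dots,m$, and the contexts are the unordered pairs of sellers. Label the buyers, as evenly as possible, by the $k$-element sets of sellers. A buyer with label $A$ draws the pair $\theta$ with probability $\lambda/\Gamma$ if $\theta\subseteq A$, and with probability $1/\Gamma$ otherwise. The normalizing constant $\Gamma=\binom m2+(\lambda-1)\binom k2$ is the same for all labels, so the buyers are $\lambda$-similar.

Let $B_j$ be the set of buyers whose label contains $j$, and let $\#_\theta(S)$ be the number of buyers in $S$ with context $\theta$. A fraction $t$ of the labels contain a given seller, and a fraction $q$ contain a given pair. By the law of large numbers, as $n\to\infty$ we have, in probability,
\[ \frac\Gamma n\,\#_\theta(N)\to1+(\lambda-1)q,\qquad \frac\Gamma n\,\#_\theta(B_j)\to t+(\lambda-1)q\quad\text{for }j\in\theta. \]
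By our choice of $m$, the second limit is more than half of the first. Fix $\eta$ strictly between half of the first limit and the second, and set $R=\eta n/\Gamma$. With probability $1-o(1)$,
\begin{equation}\label{eq-event}
\#_\theta(N)<2R\quad\text{and}\quad\#_\theta(B_j)\ge R\qquad\text{for all }\theta\text{ and all }j\in\theta.
\end{equation}

Let all values be $1$, let the sellers be uncapacitated, and let $c_j(S)=|S|-V_j(S)$, where
\begin{equation}\label{eq-V}
V_j(S)=\min_{\theta\ni j}\big\lfloor\#_\theta(S)/R\big\rfloor.
\end{equation}
The costs are non-negative once $R\ge1$. They are subadditive because $V_j$ is a minimum of superadditive functions.

Two units of welfare require at least $2R$ buyers with a common context. This is clear if one seller generates both units. If distinct sellers $j$ and $j'$ generate them, the context is $\{j,j'\}$. The optimal welfare is therefore at most $1$ when (\ref{eq-event}) holds. It never exceeds the constant $n/R=\Gamma/\eta$, so $W\le1+o(1)$.

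On the other hand, (\ref{eq-event}) gives $W(\{j\},B_j)\ge1-o(1)$ for each $j$. Every buyer belongs to exactly $k$ of the sets $B_j$. Summing the $m$ corresponding cover constraints gives
\[ z(M)+k\,y(N)\ge m-o(1). \]
For a cover as in the statement, the left side would be at most $(\alpha'+k\alpha)(1+o(1))$. This is a contradiction for large $n$.
\qed
\end{proof}

Let $\alpha_n(\lambda)$ be the smallest $\alpha$ such that every market with $n$ buyers who are $\lambda$-similar has a cover of weight at most $\alpha W$. Define $\alpha^{\mathrm{sub}}_n(\lambda)$ in the same way for subadditive markets. These are the best worst-case core factors of ex-ante weakly BB mechanisms, and Mechanism \ref{mech} attains them.

\begin{corollary}
For every fixed $\lambda\ge1$,
\[ \lim_{n\to\infty}\alpha^{\mathrm{sub}}_n(\lambda)=1+\sqrt\lambda \]
and
\[ 1+\sqrt\lambda\le\liminf_{n\to\infty}\alpha_n(\lambda)\le\limsup_{n\to\infty}\alpha_n(\lambda)\le2+\sqrt\lambda. \]
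Moreover, $\alpha_n(1)=2-1/n$ for every $n$.
\end{corollary}
\begin{proof}
The limits follow from Theorems \ref{thm-cover} and \ref{thm-lower}, and Theorem \ref{thm-iid} gives $\alpha_n(1)\le2-1/n$. For the matching lower bound, take a single context, unit values, and two sellers. Let $c_1(S)=|S|-1$ for all non-empty $S$. Let $c_2(N)=n-1$, and $c_2(S)=|S|$ for all other $S$. Then $W=1$. Every cover satisfies $z_1+y_i\ge1$ for all $i$, and hence $z_1+y(N)/n\ge1$. It also satisfies $z_2+y(N)\ge1$. Adding $1-1/n$ times the last inequality to the previous one shows that its weight is at least $2-1/n$.
\qed
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition \ref{prop}}

Let $m=\lfloor\sqrt{n/(27\ln n)}\rfloor$. Every buyer draws a uniformly random two-element subset of $\{1,\dots,m\}$ as her context, and all values are $1$. Each context has expected count $\nu=n/\binom m2\ge54\ln n$. Sellers $1,\dots,m$ have costs $|S|-V_j(S)$, where $V_j$ is given by (\ref{eq-V}) with $R=2\nu/3$. An additional seller $0$ has cost $|S|-1$ for every non-empty $S$.

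By the Chernoff bound, a given count differs from $\nu$ by at least $\nu/3$ with probability at most $2\exp(-\nu/27)\le2/n^2$. There are at most $n/2$ contexts. Hence, with probability at least $1-1/n$, all counts lie strictly between $R$ and $2R$. Call such a realization \emph{typical}.

In a typical realization, sellers $1,\dots,m$ together generate at most one unit of welfare, as in the proof of Theorem \ref{thm-lower}. The optimal welfare is therefore at most $2$. For $1\le j\le m$, let $S_j$ be the set of buyers whose context contains $j$. Then $V_j(S_j)=1$, and every buyer lies in two of these sets. Summing the corresponding constraints of (\ref{eq-dual}) gives $2y(N)+z(M)\ge m$, so the value of that program is at least $m/2$. Its solution is thus scaled by at most $4/m$ in a typical realization, and by at most $1$ in any realization.

Since $V_0\le1$, every optimal solution of (\ref{eq-dual}) has $z_0\le1$. The pointwise share of seller $0$ is therefore at most $4/m+1/n$. Welfare never exceeds $n$, so $W\le3$, and some buyer $i$ has pointwise share at most $3/n$. Seller $0$ and buyer $i$ always generate welfare $1$ together, but their shares sum to at most $4/m+4/n\le8/m$. It follows that $\alpha\ge m/8=\Omega(\sqrt{n/\log n})$.
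\qed

\end{document}
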